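\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\conc}{\mathit{conc}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\weak}{\vartriangleleft}
\newcommand{\nweak}{\ntriangleleft}
\newcommand{\dif}{\Leftarrow}
\newcommand{\na}{\mathsf{a}}
\newcommand{\nb}{\mathsf{b}}
\newcommand{\nc}{\mathsf{c}}
\newcommand{\nd}{\mathsf{d}}
\newcommand{\nr}{\mathsf{r}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\sa}{\mathsf{sa}}
\newcommand{\su}{\mathsf{su}}
\newcommand{\mv}{\mathit{mv}}

\title{Argumentation with Weakest-Link Priorities:\\
Hardness of the Grounded Semantics and\\
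a Tractable Well-Founded Alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study finite propositional programs with strict and defeasible rules, a
partial priority order, and tree-shaped arguments which are compared by their
sets of defeasible rules. This is the weakest-link principle of ASPIC$^+$. We
prove that the grounded semantics is PSPACE-hard for every set comparison
satisfying three minimal conditions. It is PSPACE-complete for reasonable
comparisons if strict rules are closed under transposition, and
EXPTIME-complete for the elitist comparison on arbitrary programs. We then give
the proponent a different notion of attack from the opponent. The resulting
well-founded semantics extends the grounded semantics, and is consistent for
well-formed programs and reasonable comparisons. For one natural weakest-link
comparison it is computable in polynomial time over all partial orders.
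\end{abstract}

\section{Introduction}

An argumentation semantics accepts a conclusion when some proof of it survives
a dispute. Schweimeier and Schroeder~\cite{SS02,SS05} observed that the two
parties to the dispute need not follow the same rules. They defined a least
fixpoint semantics $J_{x/y}$ for each notion of attack $x$ of the opponent and
$y$ of the proponent, and arranged these semantics in a hierarchy. It contains
the semantics of Dung~\cite{Dun93}, that of Prakken and Sartor~\cite{PS97}
without priorities, and the well-founded semantics with explicit negation,
WFSX~\cite{PA92,ADP95}. The last correspondence allows justified conclusions to
be computed in polynomial time without listing arguments. Their paper ends by
asking what becomes of the hierarchy in the presence of priorities, as
in~\cite{PS97,Vre97}.

The standard successor of those two systems is ASPIC$^+$~\cite{Pra10,MP13}. It
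compares arguments either by their last defeasible rules ({\em last link}) or
by all their defeasible rules ({\em weakest link}). Lehtonen, Odekerken,
Wallner and J\"arvisalo~\cite{LOWJ24} showed that the grounded semantics is
polynomial under last link and NP-hard under weakest link. Lehtonen, Wallner
and J\"arvisalo~\cite{LWJ22} placed stable reasoning under elitist weakest
link, in the fragment they study, on the second level of the polynomial
hierarchy. We know of no exact bound for the grounded semantics under weakest
link. The prioritised well-founded semantics of logic
programming~\cite{Bre96,SW02} compare individual rules rather than whole
arguments.

Our main results concern finite propositional programs with a fixed partial
order on their defeasible rules.

First, the grounded semantics under weakest link is PSPACE-hard, and no choice
of comparison avoids this. Hardness holds for every {\em lifting} of the order
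to sets of rules. We only require that the lifting is decidable in polynomial
time and ignores the names of rules, that it respects a unanimous priority, and
that it never prefers without some priority. Under the usual assumptions of
ASPIC$^+$ (transposition and a reasonable lifting), the grounded, complete and
preferred semantics are PSPACE-complete. Without transposition, the elitist
grounded semantics is EXPTIME-complete.

Second, the asymmetry between the parties provides a remedy. We leave the
opponent's attacks as they are, but let the proponent dismiss any argument
which contradicts a conclusion already justified. We call the result the {\em
coherent semantics}. It is equivalent to a prioritised version of WFSX and
contains the grounded extension. For well-formed programs and reasonable
liftings it is consistent and lies within every stable extension. For one of
the liftings in Table~\ref{tab}, this change of defence alone takes the
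complexity from PSPACE-complete to polynomial time.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
lifting & grounded, & grounded, & coherent,\\
 & with transposition & all programs & all programs\\\hline
Smyth & PSPACE-complete & PSPACE-complete & in P\\
democratic & PSPACE-complete & PSPACE-complete & NP-complete\\
elitist & PSPACE-complete & EXPTIME-complete & NP-complete
\end{tabular}
\caption{Deciding whether a literal has a justified argument}
\label{tab}
\end{table}

Section~\ref{sec:def} gives the definitions. Section~\ref{sec:rel} determines
the hierarchy under weakest-link priorities: its ten classes become fourteen.
Section~\ref{sec:wf} defines the prioritised well-founded model, and
Section~\ref{sec:eq} proves equivalence, consistency and tractability.
Section~\ref{sec:hard} treats the complexity of the grounded semantics.

\section{Prioritised Logic Programs and Argumentation}
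\label{sec:def}

We combine the arguments and rebuts of~\cite{MP13} with the parameterised
acceptability of~\cite{SS02}.

\subsection{Arguments}

\begin{definition}
A {\em literal} is an atom or its explicit negation, with $\neg\neg L=L$. A
{\em program} $P$ is a finite set of {\em strict} and {\em defeasible} rules
\[
L_0\gets L_1,\dots,L_m
\qquad\text{and}\qquad
L_0\dif L_1,\dots,L_m,\naf M_1,\dots,\naf M_k
\]
($m,k\ge0$), with a strict partial order $<$ on the defeasible rules. We read
$X<Y$ as ``$Y$ has priority over $X$''. Bodies are multisets. We write
$\mathcal H$ for the set of literals over the atoms of $P$.

$P$ is {\em closed under transposition} if, for each strict rule as above and
each $1\le i\le m$, it contains
$\neg L_i\gets L_1,\dots,L_{i-1},\neg L_0,L_{i+1},\dots,L_m$. It is {\em
well-formed} if, in addition, its strict rules alone do not derive two
complementary literals.
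\end{definition}

\begin{definition}
Let $r$ be a rule as above, and let $A_1,\dots,A_m$ be arguments for
$L_1,\dots,L_m$. Then the finite tree $A=r(A_1,\dots,A_m)$ is an {\em argument
for} $L_0$ with {\em top rule} $r$. Its subtrees, including $A$, are its {\em
subarguments}. The heads of its rules form the set $\conc(A)$ of {\em
conclusions}, and the expressions $\naf M$ in its rules are its {\em
assumptions}. We write $\Delta(A)$ for its set of defeasible rules. The {\em
frontier} of $A$ is the multiset of its maximal subtrees with a defeasible top
rule. For a set $S$ of arguments, $\conc(S)=\bigcup_{A\in S}\conc(A)$.
\end{definition}

A literal is {\em derivable} from a set of rules if some argument for it uses
only these rules. This is Horn derivability, and is decidable in polynomial
time. As in~\cite{Vre97,MP13}, and unlike the minimal arguments
of~\cite{SS02}, an argument may derive the same literal differently in
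different branches. Our PSPACE lower bound uses this.

\subsection{Notions of Attack}

\begin{definition}
A {\em lifting} specifies, for subsets $\Delta$ and $\Delta'\ne\emptyset$ of any
finite strict partial order, whether $\Delta\weak\Delta'$ (``$\Delta$ is
weaker''), subject to the following conditions.
\begin{itemize}
\item[(L1)] The answer is computable in polynomial time, and depends only on
the isomorphism type of $(\Delta\cup\Delta',<,\Delta,\Delta')$.
\item[(L2)] If $X<Y$ for all $Y\in\Delta'$, then $\{X\}\weak\Delta'$.
\item[(L3)] If $\Delta\weak\Delta'$, then $X<Y$ for some $X\in\Delta$ and
$Y\in\Delta'$.
\end{itemize}
It is {\em reasonable} if for all nonempty $\Delta_1,\dots,\Delta_m$ ($m\ge1$)
there is an $i$ with $\bigcup_{j\ne i}\Delta_j\nweak\Delta_i$. Three particular
liftings are:
\[
\begin{array}{ll}
\text{\em elitist:} & \exists X\in\Delta\ \forall Y\in\Delta':X<Y,\\
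\text{\em democratic:} & \Delta\ne\emptyset\text{ and }
  \forall X\in\Delta\ \exists Y\in\Delta':X<Y,\\
\text{\em Smyth:} & \forall Y\in\Delta'\ \exists X\in\Delta:X<Y.
\end{array}
\]
\end{definition}

Reasonableness and the first two liftings follow~\cite{MP13}. The third is the
strict form of Smyth's order on sets~\cite{Smy78}. It contains the elitist
lifting, and on a total order both compare the weakest rules of the two sets.
All three are reasonable. For the elitist and Smyth liftings, choose $\Delta_i$
to contain a minimal element of $\bigcup_j\Delta_j$. For the democratic lifting
and $m\ge2$, choose $i$ so that another $\Delta_j$ contains a maximal element.
From now on a lifting is fixed.

\begin{definition}
Let $A$ and $B$ be arguments.
\begin{enumerate}
\item $B$ {\em undercuts} $A$ ($\un$) if $A$ has an assumption $\naf L$ with
$L\in\conc(B)$.
\item $B$ {\em rebuts} $A$ ($\nr$) if $A$ has a subargument $A'$ for some $L$
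with a defeasible top rule, and $B$ has a subargument $B'$ for $\neg L$ with
$\Delta(B')\nweak\Delta(A')$.
\item $B$ {\em blocks} $A$ ($\nb$) if it undercuts $A$, or if $\neg
L\in\conc(B)$ for the head $L$ of some defeasible rule of $A$.
\item $B$ {\em contradicts} $A$ ($\nc$) if it undercuts $A$, or if $\neg
L\in\conc(B)$ for some $L\in\conc(A)$.
\end{enumerate}
As in~\cite{SS02}, {\em attack}, {\em defeat}, {\em strong attack} and {\em
strong undercut} are
\[
\na=\un\cup\nr,\quad \nd=\un\cup(\nr-\un^{-1}),\quad
\sa=\na-\un^{-1},\quad \su=\un-\un^{-1}.
\]
We call $\na,\nd,\un,\sa,\su$ the {\em basic} notions.
\end{definition}

Thus $\su=\un\cap\sa$ and $\un\cup\sa=\nd\subseteq\na\subseteq\nb\subseteq\nc$.
Neither $\nb$ nor $\nc$ depends on the priorities. The notion called ``attack''
in~\cite{SS02} is our $\nc$.

\subsection{Acceptability and Justified Arguments}

\begin{definition}
For notions $x,y$ and a set $S$ of arguments, $F_{x/y}(S)$ is the set of all $A$
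such that for each $(B,A)\in x$ there is a $C\in S$ with $(C,B)\in y$. The least
fixpoint of $F_{x/y}$ is the set $J_{x/y}$ of {\em $x/y$-justified} arguments.
Its stages are $J^0_{x/y}=\emptyset$, $J^1_{x/y}=F_{x/y}(\emptyset)$, and so on.
We call $J_{\na/\na}$ the {\em grounded extension} and $J_{\na/\nc}$ the {\em
coherent extension}.
\end{definition}

Clearly $J_{x/y}\subseteq J_{x'/y'}$ if $x'\subseteq x$ and $y\subseteq y'$. An
argument attacks $A$ iff it attacks a member of the frontier of $A$. Hence every
set $F_{\na/y}(S)$ is {\em closed}: it contains the subarguments of its members,
and all arguments obtained by applying strict rules to its members.

A set is {\em conflict-free} if no member attacks a member. A {\em complete
extension} is a conflict-free fixpoint of $F_{\na/\na}$, and a maximal one is
{\em preferred}. A conflict-free set which attacks every argument outside it is
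{\em stable}. We use two facts from~\cite{Dun95}: stable extensions are
complete, and $J_{x/x}$ contains no pair related by $x$.

\begin{remark}
A program in which no two rules differ only in their assumptions is an
ASPIC$^+$ theory: make $M$ a contrary of the name of each rule containing $\naf
M$. Then $B$ attacks $A$ iff a subargument of $B$ defeats $A$ in the sense of
ASPIC$^+$ under weakest link. Complete extensions are closed under subarguments
in both settings, so they coincide. The programs in our lower bounds are all of
this kind, and these bounds therefore hold for ASPIC$^+$.
\end{remark}

\section{Relationships of Notions of Justifiability}
\label{sec:rel}

The following lemma abstracts the idea of Theorem~2 of~\cite{SS02}: a
proponent gains nothing from a move if other justified arguments already do its
work.

\begin{lemma}\label{lem:defence}
Let $y\subseteq y'$, and suppose that every argument $y'$-attacked by a member
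of $J_{x/y}$ is $y$-attacked by a member of $J_{x/y}$. Then
$J_{x/y}=J_{x/y'}$. The supposition holds whenever $y'-y\subseteq x^{-1}$.
\end{lemma}

\begin{proof}
The supposition makes $J_{x/y}$ a fixpoint of $F_{x/y'}$, so
$J_{x/y'}\subseteq J_{x/y}$. For the last statement, let $C\in J_{x/y}$ and
$(C,B)\in y'-y$. Then $(B,C)\in x$, so a member of $J_{x/y}$ $y$-attacks $B$.
\end{proof}

\begin{figure}[ht]
\centering\small
\begin{tabular}{c|l|l}
 & condition on $x/y$ & program\\\hline
1 & $x\subseteq\nd$ & $p\dif{}$;\quad $\neg p\dif\naf p$\\
2 & $x\subseteq\un$ & $p\dif{}$;\quad $q\dif{}$;\quad $\neg p\dif\naf q$;\quad
    $\neg q\dif\naf p$\\
3 & $x\subseteq\sa$ & $p\dif\naf q$;\quad $q\dif\naf p$\\
4 & $x\subseteq\sa$ and $y\supseteq\un$ & $p\dif\naf q$;\quad $q\dif\naf s$;\quad
    $s\dif\naf q$\\
5 & $y\supseteq\sa$ & $p\dif\naf q$;\quad $q\dif{}$;\quad $\neg q\dif{}$,\quad
    with $(q\dif{})<(\neg q\dif{})$
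\end{tabular}
\caption{Five conditions and programs which detect them}
\label{fig}
\end{figure}

\begin{theorem}\label{thm:hier}
For any lifting and basic notions $x,y,x',y'$, the inclusion $J_{x/y}\subseteq
J_{x'/y'}$ holds for all programs iff every condition in Figure~\ref{fig}
satisfied by $x/y$ is satisfied by $x'/y'$. There are exactly fourteen distinct
semantics:
\[
\begin{array}{ll}
x/\su=x/\un,\qquad x/\sa=x/\nd=x/\na & \text{for }x\in\{\na,\nd,\un\},\\
x/\su,\qquad x/\un,\qquad x/\sa,\qquad x/\nd=x/\na & \text{for }x\in\{\sa,\su\}.
\end{array}
\]
\end{theorem}

\begin{proof}
``If''. Conditions 1--3 give $x'\subseteq x$. If $x\supseteq\un$, then
Lemma~\ref{lem:defence} lets us replace $y$ by $y-\un^{-1}$. This is $\su$ or
$\sa$, and is contained in $y'$ by condition~5. Otherwise $x\subseteq\sa$. Since
$\na-\nd\subseteq\su^{-1}\subseteq x^{-1}$, we may assume $y\ne\na$. Then $y$ is
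a union of some of $\su,\un,\sa$, and conditions 4 and~5 give $y\subseteq y'$.

``Only if''. In each program of the figure, the argument for $p$ is justified
exactly when the condition holds. In programs 1--3 it has no $x$-attacker if the
condition holds, and otherwise every argument has one. In program~4, every
argument has an $x$-attacker if $x\supseteq\un$. If $x\subseteq\sa$, the
argument for $s$ is justified. It is the only attacker of the argument for $q$,
which it undercuts but does not strongly attack. In program~5, the argument for
$\neg q$ is unattacked. It is the only attacker of the argument for $q$, which
it strongly attacks but does not undercut.
\end{proof}

Programs 1--4 are, up to renaming, examples from~\cite{SS02}. Program~5 accounts
for the four additional classes.

We next compare the defences $\na$ and $\nb$. The following lemma is the
standard use of transposition in ASPIC$^+$~\cite{CA07,MP13}.

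\begin{lemma}\label{lem:trans}
Let $P$ be closed under transposition and the lifting reasonable. Let $A$ and
$B$ be arguments for complementary literals, whose frontiers together are
$C_1,\dots,C_m$ with $m\ge1$. Then some $C_i$ is rebutted by an argument $D$
whose frontier consists of the $C_j$ with $j\ne i$.
\end{lemma}

\begin{proof}
Choose $i$ with $\bigcup_{j\ne i}\Delta(C_j)\nweak\Delta(C_i)$, and suppose that
$C_i$ occurs in $A$. We use induction on the depth of this occurrence. If
$A=C_i$, take $D=B$. Otherwise $A=r(A_1,\dots,A_k)$ with $r$ strict, and $C_i$
occurs in some $A_l$, an argument for $L_l$. A transposition of $r$, applied to
$B$ and the other $A_j$, gives an argument $B'$ for $\neg L_l$. The frontiers of
$A_l$ and $B'$ together are again $C_1,\dots,C_m$.
\end{proof}

\begin{theorem}\label{thm:block}
Let $P$ be closed under transposition and the lifting reasonable. A complete
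extension attacks every argument which it blocks. Moreover,
$J_{x/\na}=J_{x/\nb}$ for $x\in\{\na,\nd\}$.
\end{theorem}

\begin{proof}
Let $S$ be complete. Since undercuts are attacks and $S$ is closed, it suffices
to consider $A\in S$ for $\neg L$ and an argument $B$ for $L$ with a defeasible
top rule. Take $C_i$ and $D$ from Lemma~\ref{lem:trans}. If $C_i$ is the
occurrence $B$, then $D\in S$ and $D$ rebuts $B$. Otherwise $C_i\in S$, so $S$
attacks $D$, and hence a member of the frontier of $D$. All members other than
$B$ lie in $S$, so $S$ attacks $B$.

By Lemma~\ref{lem:defence} it remains to show that $J_{x/\na}$ is complete. This
is known for $x=\na$. Let $J=J_{\nd/\na}=J_{\nd/\nd}$. If $B$ attacks $A$ without
defeating it, then $A$ undercuts $B$. Hence $J$, which contains no defeat,
contains no attack. For the same reason $J\subseteq F_{\na/\na}(J)$. Finally,
$F_{\na/\na}(J)\subseteq F_{\nd/\na}(J)=J$.
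\end{proof}

The further step from $\nb$ to $\nc$ does change the semantics.

\begin{example}\label{ex:coh}
Take any of the three particular liftings and the rules
\[
p\dif{},\qquad s\dif{},\qquad t\dif{},\qquad \neg p\gets s,t,\qquad
q\dif\naf\neg p,
\]
with all transpositions, where the first rule has priority over the second and
third. Only the argument for $p$ is unattacked. It attacks nothing, because the
argument for $\neg p$ ends in a strict rule. So $\conc(J_{\na/\na})=\{p\}$: we
accept $p$, and yet may not assume $\naf\neg p$. This violates the {\em
coherence principle} of~\cite{PA92}. In contrast,
$\conc(J_{\na/\nc})=\{p,q\}$. In particular, the coherent extension need not be
a complete extension.
\end{example}

\section{Well-founded semantics with priorities}
\label{sec:wf}

A defence which ignores priorities can be described by deleting rules.

\begin{definition}
Let $T\subseteq\mathcal H$. The set $P^{\un}_T$ results from $P$ by deleting the
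rules which contain $\naf L$ for some $L\in T$. For $P^{\nb}_T$ we also delete
the defeasible rules with a head $\neg L$, $L\in T$. For $P^{\nc}_T$ we delete
all rules with such a head, strict ones included.

For $y\in\{\un,\nb,\nc\}$, let $\Acc_{x/y}(T)$ be the set of arguments of $P$
which are not $x$-attacked by any argument of $P^y_T$, and let
$W_{x/y}(T)=\conc(\Acc_{x/y}(T))$.
\end{definition}

\begin{proposition}\label{prop:reduct}
Let $y\in\{\un,\nb,\nc\}$. Then $F_{x/y}(S)=\Acc_{x/y}(\conc(S))$. The set
$T=\conc(J_{x/y})$ is the least fixpoint of the monotone operator $W_{x/y}$, and
$J_{x/y}=\Acc_{x/y}(T)$ is reached after at most $|\mathcal H|+1$ stages.
\end{proposition}

\begin{proof}
An argument is $y$-attacked by no member of $S$ iff all its rules belong to
$P^y_{\conc(S)}$. This is the first statement. It gives
$\conc(J^n_{x/y})=W^n_{x/y}(\emptyset)$ for all $n$, and the rest follows.
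\end{proof}

Let $\Gamma_sT$ be the set of literals derivable from $P^{\nc}_T$. This is the
semi-normal operator of WFSX~\cite{ADP95}.

\begin{definition}\label{def:omega}
$\Omega(T)$ is the set of literals $L$ which have an argument
$A=r(A_1,\dots,A_m)$ such that
\begin{enumerate}
\item $A$ has no assumption $\naf M$ with $M\in\Gamma_sT$;
\item $\conc(A_i)\subseteq T$ for all $i$;
\item if $r$ is defeasible, then $\Delta(B)\weak\Delta(A)$ for every argument
$B$ of $P^{\nc}_T$ for $\neg L$.
\end{enumerate}
The operator $\Omega$ is monotone. If $T$ is its least fixpoint, the {\em
prioritised well-founded model} of $P$ is $T\cup\naf(\mathcal H-\Gamma_sT)$.
\end{definition}

The model obeys the coherence principle, since $\neg L\in T$ implies
$L\notin\Gamma_sT$. Without condition~3, the least fixpoint would be that of the
paraconsistent WFSX. Condition~3 involves only the last step of $A$, and this is
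what will make the model easier to compute.

\section{Equivalence of the coherent and the well-founded semantics}
\label{sec:eq}

\begin{theorem}\label{thm:equiv}
For any program and lifting, let $T$ be the least fixpoint of $\Omega$.
\begin{enumerate}
\item $\conc(J_{\na/\nc})=T$.
\item $L\notin\Gamma_sT$ iff every argument for $L$ is contradicted by a member
of $J_{\na/\nc}$.
\item $A\in J_{\na/\nc}$ iff all conclusions and assumptions of $A$ belong to the
prioritised well-founded model.
\end{enumerate}
\end{theorem}

\begin{proof}
We omit the subscript $\na/\nc$. Suppose that $A$ satisfies
Definition~\ref{def:omega} for an arbitrary set $U$ of literals. No argument of
$P^{\nc}_U$ undercuts $A$, by condition~1. None rebuts it on a proper
subargument, by condition~2, because $P^{\nc}_U$ has no rule for the complement
of a member of $U$. None rebuts it at the top, by condition~3. Hence
$A\in\Acc(U)$, and $\Omega(U)\subseteq W(U)$. So $T$ is contained in the least
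fixpoint of $W$.

Conversely, let $A\in\Acc(T)$. We show $\conc(A)\subseteq T$ by induction on $A$.
Conditions 1 and~3 hold because $A\in\Acc(T)$. Condition~2 is the induction
hypothesis, since subarguments of $A$ are in $\Acc(T)$. So $A$ is an argument
for a member of $\Omega(T)=T$. Thus $W(T)\subseteq T$, and
Proposition~\ref{prop:reduct} gives statement~1 and $J=\Acc(T)$.

Statement~2 holds because the arguments not contradicted by $J$ are those of
$P^{\nc}_T$. We have just shown ``only if'' in statement~3. For ``if'',
conditions 1 and~2 hold by assumption and condition~3 is vacuous, so
$A\in\Acc(T)$.
\end{proof}

Paraconsistent WFSX can justify complementary literals. The coherent semantics
uses the same defence, so its consistency needs proof. We establish the closure
and consistency postulates of Caminada and Amgoud~\cite{CA07}. Attacks on strict
conclusions have previously been allowed to {\em both} parties, subject to
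priorities~\cite{CMO14,HS17}. Here only the proponent has them, and need not
consult the priorities.

\begin{theorem}\label{thm:rational}
The set $J_{\na/\nc}$ is closed, satisfies $J_{\na/\na}\subseteq
J_{\na/\nc}\subseteq J_{\un/\nc}$, and can only grow when the relation $\weak$
is enlarged. If $P$ is well-formed and the lifting reasonable, then
\begin{enumerate}
\item no member of $J_{\na/\nc}$ contradicts a member of $J_{\na/\nc}$;
\item $J_{\na/\nc}$ is contained in every stable extension.
\end{enumerate}
\end{theorem}

\begin{proof}
Closure and the inclusions were noted in Section~\ref{sec:def}. Enlarging
$\weak$ shrinks $\na$ and leaves $\nc$ unchanged. Write $J=J_{\na/\nc}$.

1. Informally, any conflict in $J$ can be traded for one between arguments
justified earlier. The {\em rank} of $C\in J$ is the least $n$ with $C\in J^n$.
Its {\em weight} is the pair (rank, number of nodes), ordered
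lexicographically. Each stage contains the subarguments of its members, so a
proper subargument has smaller weight. A {\em conflict} is a pair $(B,A)\in\nc$
of members of $J$. Its weight is the multiset of the weights of the members of
the two frontiers. The multiset order is well-founded~\cite{DM79}, so if there
is a conflict, we may choose one of minimal weight.

Replacing $A$ or $B$ by a subargument does not increase this multiset. Indeed,
the new frontier is part of the old one, or consists of proper subarguments of a
single member of it. We may therefore assume that $B$ is an argument for some
$L$, and that one of two cases holds.

{\em The top rule of $A$ contains $\naf L$.} Then $A$ is its own frontier. Since
$B$ attacks $A$, some $E\in J$ of smaller rank than $A$ contradicts $B$. The
conflict $(E,B)$ has smaller weight, because $A$ is replaced by arguments of
smaller rank.

{\em $A$ is an argument for $\neg L$.} As $P$ is well-formed, the two frontiers
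are not both empty. Take $C_i$ and $D$ from Lemma~\ref{lem:trans}. Since $J$ is
closed, $C_i,D\in J$. Since $D$ attacks $C_i$, some $E\in J$ of smaller rank than
$C_i$ contradicts $D$. The conflict $(E,D)$ has smaller weight, because $C_i$ is
replaced by arguments of smaller rank.

Both cases contradict minimality.

2. Let $S$ be stable, and hence complete and closed. No member of $S$ undercuts a
member. If $S$ had complementary conclusions, Lemma~\ref{lem:trans} would give a
rebut within $S$. So no member of $S$ contradicts a member. Suppose that
$J^n\subseteq S$ and $A\in J^{n+1}-S$. Then some $B\in S$ attacks $A$, and some
member of $J^n$ contradicts $B$, which is impossible. By induction, $J\subseteq
S$.
\end{proof}

\begin{theorem}\label{thm:poly}
Under the Smyth lifting, the prioritised well-founded model of any program is
computable in polynomial time.
\end{theorem}

\begin{proof}
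It suffices to decide $L\in\Omega(T)$ in polynomial time. Call a defeasible rule
$Y$ {\em safe} if $\neg L$ is not derivable from $P^{\nc}_T-\{X\mid X<Y\}$. This
takes one derivability test. For a defeasible top rule, condition~3 requires
that for every argument $B$ of $P^{\nc}_T$ for $\neg L$ and every
$Y\in\Delta(A)$, some rule of $B$ is below $Y$. Exchanging the two universal
quantifiers, it requires that every rule in $\Delta(A)$ be safe.

Now compute $\Gamma_sT$, and discard from $P$ the rules containing $\naf M$ with
$M\in\Gamma_sT$. For each remaining rule $r$ with head $L$, test whether its body
literals $L_1,\dots,L_m$ are derivable from the remaining rules with heads in
$T$. If $r$ is defeasible, require $r$ to be safe and use only strict and safe
rules. Then $L\in\Omega(T)$ iff one of these tests succeeds.
\end{proof}

Since the Smyth lifting is reasonable and contains the elitist lifting, we
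obtain the following.

\begin{corollary}
Given a well-formed program, one can compute in polynomial time a set of
literals which has no complementary pair, is closed under the strict rules, and
contains all conclusions of the elitist and of the Smyth grounded extension.
\end{corollary}

\begin{theorem}\label{thm:np}
Under the elitist and democratic liftings, deciding $L\in\conc(J_{\na/\nc})$ is
NP-complete. So is deciding $L\in\conc(J_{\na/\na})$ for programs without strict
rules.
\end{theorem}

The proof is in the Appendix.

\section{Complexity of the grounded semantics}
\label{sec:hard}

In Example~\ref{ex:coh}, the argument for $\neg p$ loses against the justified
argument for $p$, but is not attacked by it. It would still rebut any weaker
argument for $p$. Such an argument acts as a permanent filter on the ways in
which $p$ may be derived. We show that under any lifting, these filters can
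force an argument to describe an exponentially long computation.

\begin{theorem}\label{thm:hard}
Fix any lifting, any $x\in\{\na,\nd,\sa\}$ and any basic notion $y$. Deciding
$L\in\conc(J_{x/y})$ is PSPACE-hard. This holds even for well-formed programs in
which $<$ has no chain of three rules and $J_{x/y}$ is the only complete
extension.
\end{theorem}

\begin{proof}
A {\em state} is an element of $\{0,1\}^n$, where $n\ge1$. An {\em action} is a
tuple $\alpha=(\alpha_1,\dots,\alpha_n)$ of relations
$\alpha_j\subseteq\{0,1\}^2$. Given a list of actions, write $\sigma\to\tau$ if
one of them has $(\sigma_j,\tau_j)\in\alpha_j$ for all $j$. It is PSPACE-hard to
decide whether a state extending a given partial assignment $\gamma$ is
reachable from a given state $\sigma^0$. Indeed, propositional STRIPS operators
are actions, and plan existence for them is PSPACE-complete~\cite{Byl94}. We add
the identity action, so that reachability means reachability in exactly $2^n$
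steps.

\medskip\noindent{\em Step 1: rules with tests.}
We first build a program without negation or priorities, the {\em skeleton},
together with a set of {\em tests}. A test is a pair $(r,Y)$ of defeasible
rules. A skeleton argument is {\em good} if, for every test $(r,Y)$, each of its
subarguments with top rule $r$ contains $Y$.

Bits are stored in pairwise disjoint {\em cells}, which are pairs $\{Y^0,Y^1\}$
of defeasible rules. An atom $g$ is {\em uniform}, with a given set of {\em
open} cells, if there is a set $K$ of rules disjoint from these cells with the
following property: for every good argument $A$ for $g$, the set $\Delta(A)$
consists of $K$ and exactly one rule from each open cell. If this rule is
$Y^\varepsilon$, the cell has {\em value} $\varepsilon$ in $A$.

Tests are introduced only by two operations on a uniform atom $g$. The atoms
$h,h^0,h^1$ are new each time.
\begin{itemize}
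\item {\em Select} prescribes values for some open cells. It adds a rule
$r=(h\dif g)$, and a test $(r,Y)$ for each prescribed rule $Y$. Then $h$ is
uniform, with $r$ added to $K$. Its good arguments extend exactly those good
arguments for $g$ which have the prescribed values.
\item {\em Copy} takes one or two open cells. For $\varepsilon=0,1$ it adds
$r^\varepsilon=(h^\varepsilon\dif g)$ and $h\gets h^\varepsilon$, and a test
$(r^\varepsilon,Y^\varepsilon)$ for each given cell $\{Y^0,Y^1\}$. Then $h$ is
uniform, with the additional open cell $\{r^0,r^1\}$. Its good arguments extend
exactly those good arguments for $g$ in which the given cells have a common
value, and the new cell takes that value.
\end{itemize}

\noindent{\em Step 2: the skeleton.}
We use repeated doubling, as in Savitch's theorem~\cite{Sav70}. We construct
uniform atoms $g_0,\dots,g_n$. Among the open cells of $g_i$ are $n$ {\em source}
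cells and $n$ {\em target} cells, and the following hold.
\begin{itemize}
\item[(a)] Some good argument for $g_i$ has source values $\sigma$ and target
values $\tau$ iff there is a path of $2^i$ steps from $\sigma$ to $\tau$.
\item[(b)] For $\varepsilon=0,1$, some good argument for $g_i$ has value
$\varepsilon$ in every open cell.
\end{itemize}
For $g_0$, the $j$th source cell consists of the facts $d_j^0\dif{}$ and
$d_j^1\dif{}$, and the $j$th target cell of $e_j^0\dif{}$ and $e_j^1\dif{}$. For
each action $\alpha$ add
\[
g_0\gets f_{\alpha,1},\dots,f_{\alpha,n}
\qquad\text{and}\qquad
f_{\alpha,j}\gets d_j^\varepsilon,e_j^\delta
\quad\text{for }(\varepsilon,\delta)\in\alpha_j .
\]
Then $g_0$ is uniform with $K=\emptyset$. Property (a) is immediate, and (b)
holds by the identity action.

Given $g_i$, apply Copy successively to each of its $2n$ source and target cells,
and call the final atom $\lambda$. Do the same again, starting from $g_i$, to
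obtain $\rho$. For $\varepsilon=0,1$ obtain $\pi_\varepsilon$ from $g_i$ by
selecting the value $\varepsilon$ in every open cell. By (b), both
$\pi_\varepsilon$ have good arguments. Add
\[
\mu\gets\lambda,\rho,\pi_0,\pi_1 .
\]
Because of $\pi_0$ and $\pi_1$, a good argument for $\mu$ contains both rules of
every open cell of $g_i$. Hence $\mu$ is uniform: these rules and the two Select
rules join $K$, and the open cells are the $4n$ new ones. By (a), their possible
values are exactly the endpoints $(\sigma,\tau)$ and $(\sigma',\tau')$ of two
paths of $2^i$ steps.

For $j=1,\dots,n$ in turn, starting from $\mu$, apply Copy to the two cells
holding $\tau_j$ and $\sigma'_j$. This forces $\tau=\sigma'$. Call the final atom
$g_{i+1}$, and take the cells holding $\sigma$ and $\tau'$ as its source and
target cells. Then (a) holds. For (b), use the argument for $g_i$ with constant
value $\varepsilon$ below both $\lambda$ and $\rho$.

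Finally obtain $\mathit{goal}$ from $g_n$ by selecting $\sigma^0$ in the source
cells and $\gamma$ in the target cells. It has a good argument iff the
reachability instance is positive. Each $g_i$ has at most $5n$ open cells, so
each round adds $O(n)$ rules and tests.

\medskip\noindent{\em Step 3: expressing a test by priorities.}
For each test $t=(r,Y)$ we introduce a new defeasible rule $X_t$, and place it
below a set $U_t$ of skeleton rules. There are no other priorities. Thus $<$ has
no chain of three rules, and the defeasible skeleton rules form an antichain.
Here $r=(h\dif g)$ with $g$ uniform, and $Y$ lies in an open cell of $g$. We
choose $U_t$ so that for every good argument $A$ for $g$,
\begin{equation}\label{eq:test}
\{X_t\}\weak\Delta(r(A))\quad\text{iff}\quad Y\in\Delta(A).
\end{equation}
Call the open cells of $g$ and the singleton subsets of $K\cup\{r\}$ {\em slots},
and let $N$ be their number. Each $\Delta(r(A))$ consists of exactly one rule
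from each slot. By (L1), whether $\{X_t\}$ is weaker than an antichain of $N$
skeleton rules depends only on the number $k$ of these rules which lie above
$X_t$. The answer is no for $k=0$, by (L3), and yes for $k=N$, by (L2). So we
can find in polynomial time a $k<N$ such that the answer is no for $k$ and yes
for $k+1$.

Let $U_t$ consist of $Y$ and all rules in $k$ of the $N-1$ slots which do not
contain $Y$. Then $\Delta(r(A))$ has $k+1$ members in $U_t$ if it contains $Y$,
and $k$ otherwise. This proves~\eqref{eq:test}.

\medskip\noindent{\em Step 4: the program.}
For each test $t=(r,Y)$, where $r$ has head $h$, add to the skeleton
\[
X_t=(v_t\dif\naf w_1),\qquad v'_t\gets v_t,\qquad \neg h\gets v_t,v'_t .
\]
These form an argument $B_t$ for $\neg h$ with $\Delta(B_t)=\{X_t\}$. Add also
\[
w_1\dif\naf w_2,\qquad w_2\dif\naf w_3,\qquad w_3\dif\naf w_1,
\]
and close under transposition. The program has polynomial size. It has no strict
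facts, so it is well-formed.

A transposition of a skeleton rule, other than the rule itself, has a body
literal $\neg q$, where $q$ is the head of a strict skeleton rule. Every rule for
such a literal $\neg q$ is again such a transposition, because heads of tested
rules have no strict rules. So these transpositions occur in no argument.
Consequently there are three kinds of arguments: skeleton arguments, the three
one-rule arguments for the $w_i$, and arguments containing some $X_t$. The only
arguments for negated skeleton atoms are the $B_t$.

Skeleton arguments attack nothing, since no assumption mentions a skeleton atom
and no defeasible rule has a negative head. The good ones are unattacked,
by~\eqref{eq:test}. Every other argument is strongly attacked:
\begin{itemize}
\item A skeleton argument which is not good has a minimal subargument $r(A)$
which is not good. Then $A$ is good and some test $t=(r,Y)$ fails, so $B_t$
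rebuts the argument by~\eqref{eq:test}.
\item The arguments for the $w_i$ strongly undercut one another in a cycle.
\item The argument for $w_1$ strongly undercuts every argument containing an
$X_t$.
\end{itemize}
So the set $G$ of good arguments satisfies $F_{x/y}(\emptyset)=G=F_{x/y}(G)$.
Hence $J_{x/y}=G$, and the reduction is correct.

Finally, let $S$ be complete. The arguments for the $w_i$ form a cycle of length
three with no other attackers, so none of them is in $S$. Then $S$ does not
attack the argument for $w_1$, and so no member of $S$ contains an $X_t$. Thus
$S$ attacks nothing, and $S=F_{\na/\na}(\emptyset)=G$.
\end{proof}

\begin{remark}
The odd cycle serves only to make the complete extension unique. Omit it, let
$X_t$ be the fact $v_t\dif{}$, and add an unranked fact $\neg v_t\dif{}$. These
two facts rebut each other, and again $J_{x/y}=G$. So hardness of the least
fixpoint semantics holds without default negation.
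\end{remark}

\begin{corollary}
For every lifting there are well-formed programs with $O(n^2)$ rules in which
some literal is a conclusion of the grounded extension, but every argument for
it in that extension has at least $2^n-1$ distinct subarguments.
\end{corollary}

\begin{proof}
Take the $n$ actions which increment a binary counter, with $\sigma^0=0^n$ and
$\gamma=1^n$. By induction, a good argument for $g_i$ contains an argument for
$g_0$ for each step of some path from its source to its target. Every path from
$0^n$ to $1^n$ makes $2^n-1$ different increments.
\end{proof}

An algorithm using polynomial space therefore cannot store arguments, even with
sharing of subarguments. Instead we use the {\em profile} of an argument: the
pair $(r,R)$ of its top rule and the set of all its rules. Let $N(S)$ denote the
set of arguments attacked by no member of $S$. It is closed under subarguments,
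and $F_{\na/\na}(S)=N(N(S))$.

\begin{lemma}\label{lem:profile}
Let $Q$ be a set of profiles, and call $A$ a {\em $Q$-argument} if all its
subarguments have profiles in $Q$.
\begin{enumerate}
\item The profiles of $Q$-arguments can be recognised in polynomial space with an
oracle for $Q$.
\item If $S$ is closed under subarguments, the profiles of members of $N(S)$ can
be recognised in polynomial space with an oracle for those of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If two nodes on a branch have the same profile, replace the upper subtree by
the lower one. This changes the profile of no remaining node. Rule sets can only
shrink along a branch, so it suffices to consider height at most $|P|^2$. To test
$(r,R)$ with a given height bound, check $(r,R)\in Q$. Then enumerate the tuples
of profiles $(r_i,R_i)$ such that the heads of the $r_i$ are the body literals
$L_i$ of $r$ and $R=\{r\}\cup\bigcup_iR_i$. Test their members recursively with
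the bound reduced by one. The depth and the space per call are polynomial.

2. $N(S)$ is the set of $Q$-arguments for the following $Q$. A profile $(r,R)$ is
excluded iff $r$ is defeasible and $S$ contains an argument $B$ of one of two
kinds. Either $B$ is for some $M$ with $\naf M$ in $r$, or $B$ is for the
complement of the head of $r$ and $\Delta(B)$ is not weaker than the set of
defeasible rules in $R$. This is decided by enumerating the profiles of $S$.
\end{proof}

\begin{theorem}\label{thm:pspace}
Fix a reasonable lifting. For programs closed under transposition, the following
problems are PSPACE-complete:
\begin{enumerate}
\item deciding $L\in\conc(J_{x/y})$, for $x\in\{\na,\nd\}$ and any basic notion
$y$;
\item deciding whether $L$ is a conclusion of some, or of every, complete
extension, and likewise for preferred extensions.
\end{enumerate}
\end{theorem}

\begin{proof}
Hardness is Theorem~\ref{thm:hard}.

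1. By Theorems~\ref{thm:hier} and~\ref{thm:block} we may replace $y$ by $\un$ or
$\nb$. By Proposition~\ref{prop:reduct} it then suffices to compute $W_{x/y}(T)$
in polynomial space. Lemma~\ref{lem:profile}(1) recognises the profiles of the
set $S_T$ of arguments of $P^y_T$. Since $\Acc_{\na/y}(T)=N(S_T)$, part~2 of the
lemma settles $x=\na$.

For $x=\nd$, consider a candidate profile of an argument $A$. It determines
$U=\conc(A)$ and the assumptions of $A$. Now $A\in\Acc_{\nd/y}(T)$ iff no member
of $S_T$ undercuts $A$ and $A\in N(S')$, where $S'$ is the set of arguments of
$P^y_T\cap P^{\un}_U$. Both conditions are decided by the lemma.

2. By Theorem~\ref{thm:block}, a complete extension $S$ satisfies
$S=F_{\na/\nb}(S)=\Acc_{\na/\nb}(\conc(S))$. So complete extensions are
determined by their sets of conclusions, and are ordered in the same way. A set
$T$ is the set of conclusions of a complete extension iff $S=\Acc_{\na/\nb}(T)$
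satisfies
\[
\conc(S)=T\qquad\text{and}\qquad
S\subseteq N(S)\subseteq\{\text{arguments of }P^{\nb}_T\}.
\]
Necessity follows from Theorem~\ref{thm:block}. Conversely, the inclusions say
that $S$ is conflict-free and attacks whatever it blocks. Hence
$F_{\na/\na}(S)=F_{\na/\nb}(S)=S$.

Given $\conc(S)=T$, every argument of $P^{\nb}_T$ is in $N(S)$. The two
inclusions therefore hold iff all profiles of $S$ and of $N(S)$ use only rules
of $P^{\nb}_T$. By the lemma, this is decidable in polynomial space. It remains
to enumerate the sets $T$, and for maximality their supersets.
\end{proof}

For the elitist lifting, the proof depends on transposition in an essential way,
unless PSPACE equals EXPTIME.

\begin{theorem}\label{thm:exp}
For arbitrary programs, deciding $L\in\conc(J_{\na/\na})$ is in EXPTIME under
every lifting. It is PSPACE-complete under the democratic and Smyth liftings. It
is EXPTIME-complete under the elitist lifting, even for programs whose grounded
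extension has no complementary conclusions.
\end{theorem}

The proof is in the Appendix.

\section{Conclusion and Further Work}

Weakest-link priorities refine the hierarchy of~\cite{SS02} from ten classes to
fourteen. Their effect on computation is much larger. With strict rules, partial
orders and tree-shaped arguments, every basic semantics in which the opponent may
rebut is PSPACE-hard, whichever lifting is used. The lower bound relies on
arguments which stay in force although their conclusions contradict justified
ones. Letting the proponent dismiss such arguments restores the coherence
principle, and preserves consistency for well-formed programs and reasonable
liftings. Under the Smyth lifting it gives a polynomial-time semantics.

We have not considered priorities which are themselves the subject of argument, as
in~\cite{PS97}. We also leave open which liftings, besides Smyth's, make the
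coherent semantics tractable.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Without strict rules $\nb=\nc$, so $J_{\na/\na}=J_{\na/\nc}$ by
Theorem~\ref{thm:block}. By Theorem~\ref{thm:equiv} it suffices to treat the
least fixpoint of $\Omega$, and to prove hardness without strict rules.

\medskip\noindent{\em Membership.}
A literal is in the least fixpoint iff it ends a sequence $L_1,\dots,L_k$ of
distinct literals with $L_i\in\Omega(\{L_1,\dots,L_{i-1}\})$ for all $i$. So we
need certificates for $L\in\Omega(T)$. Strict top rules are handled as in
Theorem~\ref{thm:poly}. Let the top rule $r$ be defeasible.

For the elitist lifting, guess a set $R\ni r$ of defeasible rules. Check that
some argument with top rule $r$ satisfies conditions 1 and~2 and has its
defeasible rules in $R$. Check also that $\neg L$ is not derivable from
$P^{\nc}_T$ after deleting the rules which are below every member of $R$. These
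are derivability tests. They imply condition~3, and they succeed for
$R=\Delta(A)$ if $A$ satisfies all three conditions.

For the democratic lifting, condition~3 has two parts. The strict rules of
$P^{\nc}_T$ must not derive $\neg L$. Also, each defeasible rule $X$ which occurs
in some argument of $P^{\nc}_T$ for $\neg L$ must be below a member of
$\Delta(A)$. These rules $X$ are found in polynomial time, like the useful
productions of a context-free grammar.

Given a suitable $A$, mark for each such $X$ one node whose rule is above $X$.
Consider the union of the paths from the root to the marked nodes. At most
$2|P|+1$ of its nodes are the root, marked, or branching. If two nodes strictly
between consecutive nodes of these kinds are for the same literal, replace the
upper subtree by the lower. This keeps all marked nodes and preserves conditions
1 and~2. So we may assume that the union has polynomial size. It serves as the
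certificate, since the existence of the remaining subtrees is a matter of
derivability.

\medskip\noindent{\em Hardness.}
NP-hardness under weakest link is due to~\cite{LOWJ24}. We give a reduction for
the present setting. For a 3-CNF formula in $n$ variables, take the {\em main}
rules
\[
z_0\dif{},\qquad z_1\dif{},\qquad Y_j^\varepsilon=(v_j\dif z_\varepsilon),\qquad
g\dif v_1,\dots,v_n .
\]
Arguments for $g$ correspond to assignments. For each clause $C$ add the three
rules $\neg g\dif q_C$, $q_C\dif q'_C$ and $q'_C\dif{}$, which form an argument
$B_C$.

For the elitist lifting, put the $i$th rule of $B_C$ below all main rules except
the $Y_j^\varepsilon$ which falsifies the $i$th literal of $C$. For the
democratic lifting, put all three below exactly those $Y_j^\varepsilon$ which
satisfy a literal of $C$. In both cases an argument $A$ for $g$ has
$\Delta(B_C)\weak\Delta(A)$ iff its assignment satisfies $C$. All $v_j$ belong to
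$\Omega(\emptyset)$. At each stage $T$ of the iteration with $g\notin T$, all
$B_C$ are arguments of $P^{\nc}_T$. So $g$ enters the fixpoint iff the formula is
satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Write $J=J_{\na/\na}$.

\medskip\noindent{\em Upper bounds.}
By the proof of Lemma~\ref{lem:profile}, the profiles of $J^n$ determine
$J^{n+1}=N(N(J^n))$. The table of its profiles can be computed from that of $J^n$
in exponential time. The tables increase and have exponential size, so $J$ is
reached after exponentially many rounds.

For two of the liftings, and $S$ closed under subarguments, $N(S)$ is determined
by a summary of polynomial size. For the Smyth lifting, the summary consists of
$\conc(S)$ and the pairs $(L,Y)$ such that some argument for $L$ in $S$ has no
rule below $Y$. For the democratic lifting, it consists of $\conc(S)$, the
literals with an argument in $S$ using only strict rules, and the pairs $(L,X)$
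such that some argument for $L$ in $S$ uses the defeasible rule $X$. Negating the
definition of $\weak$ shows that the summary decides the set $Q$ in
Lemma~\ref{lem:profile}(2). So the summary of $J^{n+1}$ is computable from that
of $J^n$ in polynomial space. Summaries increase, and we iterate until one
repeats. PSPACE-hardness is Theorem~\ref{thm:hard}.

\medskip\noindent{\em Lower bound for the elitist lifting.}
Given actions as in the proof of Theorem~\ref{thm:hard}, now without adding the
identity, let $Z$ be the least set of states such that $\tau\in Z$ whenever every
successor of $\tau$ has a successor in $Z$. It is EXPTIME-hard to decide whether
$\sigma^0$ has a successor in $Z$. To see this, recall that EXPTIME is
alternating polynomial space~\cite{CKS81}. Take a machine which starts in an
existential state and alternates at every step. It accepts in universal
configurations without successors, and rejects in existential ones. With one bit
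for each control state, each head position, and each pair of a tape square and a
symbol, a transition at a given head position is an action.

Take the rules for $g_0$ from Step~2 and add $\mv\dif g_0$. Call the defeasible
rules so far the {\em base} rules. An argument for $\mv$ describes a move
$\sigma\to\tau$. Starting from $\mv$, apply Copy successively to the $n$ source
cells. This gives new cells $\{O_j^0,O_j^1\}$ and a final atom $o$. Make a
disjoint primed copy of everything, including the tests. Add the strict rule
$\neg\mv'\gets o$ to the unprimed copy and $\neg\mv\gets o'$ to the primed copy.
In the unprimed copy, obtain $\mathit{goal}$ from $\mv$ by selecting the source
$\sigma^0$.

For each test $t=(r,Y)$, where $r$ has head $h$, add $X_t=(v_t\dif{})$ and $\neg
h\gets v_t$, forming an argument $B_t$. Add $w\dif\naf w$. Insert $\naf w$ into
the rule for $\mv'$, and into $X_t$ for each unprimed test $t$. No transpositions
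are added. The order $<$ is generated by the following pairs.
\begin{itemize}
\item For $t=(r,Y)$, the rule $X_t$ is below all defeasible skeleton rules of its
own copy, except the other member of the cell of $Y$.
\item Each $O_j^\varepsilon$ is below all base rules of the other copy, except the
fact which gives its $j$th target cell the value $\varepsilon$. The same holds
with the copies exchanged.
\end{itemize}
Base rules are maximal. Transitivity only adds pairs of an $X_t$ and a base rule
of the other copy, and these are never compared. As before, no $B_t$ rebuts a
good argument, and every other skeleton argument is rebutted by some $B_t$ of its
own copy.

Let $A$ be a good argument for $\neg\mv'$ with move $\sigma\to\tau$, and let $A'$
be an argument for $\mv'$ with move $\sigma'\to\tau'$. Only the rules
$O_j^{\sigma_j}$ of $A$ are below anything, and $O_j^{\sigma_j}$ is below all of
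$\Delta(A')$ iff $\tau'_j\ne\sigma_j$. Hence $A$ rebuts $A'$ iff $\sigma=\tau'$.
The same holds with the copies exchanged. In words, a move rebuts exactly those
moves of the other copy which it continues.

The argument for $w$ is its own only attacker. So no argument with the assumption
$\naf w$ is in $J$. An unprimed $B_t$ is attacked only by the argument for $w$,
so unprimed skeleton arguments in $J$ are good. A primed $B_t$ is unattacked, so
$J^1$ attacks all primed skeleton arguments which are not good.

Consider now a good unprimed argument containing a move $\sigma\to\tau$. Apart
from arguments attacked by $J^1$, its attackers are the good arguments for
$\neg\mv$ with a move $\tau\to\eta$. The members of $J$ which attack such an
argument are exactly the good arguments for $\neg\mv'$ in $J$ with a move
$\eta\to\theta$. Every move has good arguments of both kinds. By induction on the
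stages of $J$ in one direction, and on those of $Z$ in the other, the argument
considered is in $J$ iff $\tau\in Z$. So $\mathit{goal}\in\conc(J)$ iff
$\sigma^0$ has a successor in $Z$.

Finally, a negative literal in $\conc(J)$ is $\neg\mv'$ or the complement of the
head of a tested primed rule. All arguments for the corresponding atoms assume
$\naf w$. Hence $J$ has no complementary conclusions.
\end{proof}

\end{document}
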